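\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}

\title{Beyond Rollouts: Recovering the Last Few Vertices\\ of a Flux Polytope in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity-seeking policies collect many mechanisms of a metabolic model, but they give no way to locate the ones they have missed.
For flux balance models this leads to a classical question: given the inequalities of a polytope and some of its vertices, find another vertex.
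We prove a dimension-free structure theorem that answers it when few vertices are missing.
In every polytope with at most $N$ vertices and $N$ facets, and for every integer $q\ge1$, each vertex either lies in the smallest face containing some $(2q+1)^q$ or fewer of its neighbors, or is the apex of a pyramid cut out by $O_q(N^{2/q}\log^6N)$ facets.
It follows that a list lacking at most $N^{o(1)}$ vertices can be completed deterministically in time $\exp(N^{o(1)})$ times a polynomial in the bit length, in any dimension and under any degeneracy.
Under the randomized Exponential Time Hypothesis, polytope verification therefore has no NP-hardness reduction that turns each satisfying assignment into one missing vertex.
Under the same hypothesis, an archive of successful repair cores alone cannot be completed in such time, even if it lacks exactly one core.
Completion of arbitrary lists remains open.
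\end{abstract}

\section{Introduction}

Many different edits to a genome-scale metabolic model (GEM) can explain one growth phenotype.
\citet{gong2026} therefore reduce each proposed repair to an irreducible core and train a policy to spread over distinct cores.
Their coverage analysis counts the cores that a given policy is expected to sample.
A scientist also needs the explanations that the policy never samples, since one of them may be the true one.

Repair cores come from vertices of a flux polytope, so the underlying task is to complete a list of vertices.
Deciding whether such a list is complete is the \emph{polytope verification} problem \citep{abs1997,jz2004}, and it is a long-standing question whether it is as hard as satisfiability.
The version for unbounded polyhedra is \citep{khachiyan2008}.
Even one missing vertex is troublesome: it may be optimal for an exponentially small fraction of objectives, and its neighbors may be too degenerate to pivot from.
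We ask: \textit{can a mechanism stay hidden once nearly all the others are known?}

We show that it cannot withstand a subexponential search.
Every vertex has a short local certificate, consisting either of a few knockouts or of a few neighbors.
The reason is combinatorial.
If a vertex had neither certificate, its neighbors could be recombined in so many ways that the polytope would have too many vertices.

We make three contributions.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \textbf{A Structure Theorem for All Polytopes:}
With at most $N$ vertices and facets, every vertex has a certificate of size $2^{O(\sqrt{\log N\log\log N})}$ (Theorem~\ref{thm:structure}).
\item \textbf{Subexponential Completion:}
Missing vertices are recovered with $\exp(N^{o(1)})$ linear programs when there are $N^{o(1)}$ of them, or when they are scattered in a sense made precise below (Theorem~\ref{thm:complete}).
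Given the bound $N$, sufficiently neighborly polytopes can be enumerated from an empty list (Corollary~\ref{cor:neighborly}).
\item \textbf{A Separation between Polytopes and Polyhedra:}
Hardness reductions that preserve the number of solutions exist for lists of successful cores, but not for lists of polytope vertices unless the randomized Exponential Time Hypothesis (ETH) fails (Section~\ref{sec:results}).
\end{itemize}
We do not settle polytope verification in general.
Appendix~\ref{app:limits} describes what remains.

\section{Background and Related Work}

\textbf{Discovering metabolic mechanisms.}
Elementary flux modes are the support-minimal steady states of a network \citep{schuster1994}.
Listing them amounts to vertex enumeration for polytopes, and listing those through a given reaction is intractable \citep{acuna2010}.
\citet{haus2008} generate modes and minimal cut sets together in time quasi-polynomial in the size of both families, but the cut sets can be exponentially more numerous than the modes.
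\citet{gong2026} and \citet{tsui2026} learn policies that sample many minimal solutions.
We study the solutions that sampling leaves out.

\textbf{Vertex enumeration and verification.}
Polynomial algorithms are known in fixed dimension \citep{chazelle1993}, for simple polytopes \citep{af1992} and for simplicial polytopes \citep{bfm1998}.
The standard general methods fail on degenerate families \citep{abs1997}.
Completeness can be tested through homology \citep{jz2004} or certified by a simplicial refinement of the normal fan \citep{allamigeon2026}, at a cost that can be exponential.
We know of no earlier bound of the form $\exp(N^{o(1)})$, even for exactly one missing vertex.
Among related problems, monotone dualization is quasi-polynomial \citep{fk1996} and superpolynomial under ETH \citep{kkw2026}, while completeness for closure systems is coNP-complete \citep{babin2026}.

\textbf{Origins of the method.}
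The closest ancestor of our theorem is the lemma of \citet{fk1996} that a monotone function with few terms and clauses has a short term or a short clause.
Its proof uses a uniformly random subset, which has no counterpart in a general face lattice.
\citet{flm1977} showed that a centrally symmetric polytope with few vertices and facets has small dimension.
This fails without symmetry, as the simplex shows.
We use the standard rounding of fractional covers \citep{lovasz1975}, and our alternative between a small hitting set and a spread distribution is in the spirit of sunflower arguments \citep{alwz2021}.

\section{Preliminaries and Problem Formulation}

\textbf{Flux cones and modes.}
For a stoichiometric matrix $S$ with $n$ irreversible reactions, let
\[
Q=\{v\in\R^n_{\ge0}:Sv=0\}.
\]
The \emph{modes} of $Q$ are the vertices of $\{v\in Q:\sum_jv_j=1\}$.
A vector \emph{uses} the reactions in its support, and \emph{avoids} $D\subseteq[n]$ if it uses none of $D$.
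Knocking out $D$ leaves the face $Q_D$ of vectors avoiding $D$.
This is again a flux cone, and its modes are the modes of $Q$ that avoid $D$.
For a set $T$ of modes, $\supp T$ is the union of their supports.
Two modes are \emph{neighbors} if no third mode has its support inside the union of theirs.
Throughout, $N\ge4$ bounds both $n$ and the number of modes, and $\lambda=\lceil\log_2N\rceil$.

\textbf{Polytopes and repair cores.}
This setting covers every polytope $\{z:Bz\le\beta\}$ of positive dimension.
Take $Q$ to be the set of nonnegative vectors of the form $t\beta-Bz$.
Then reactions correspond to inequalities, modes to vertices, and neighbors to edges.

In particular it covers the flux polytope $\{Sv=0,\ 0\le v\le u\}$ of a reaction universe.
Consider a minimal set of additions that makes a draft model grow.
The repaired model attains its optimal growth at a vertex of this polytope, and by minimality that vertex uses every added reaction.
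So the full vertex list determines all such repair cores.

\textbf{Completion problem.}
The input is a rational matrix $S$ and a list $V$ of modes, of total bit length $L$.
Modes outside $V$ are \emph{missing}, and the task is to output them.

\section{Methodology}

\subsection{Every Mode Has a Local Certificate}

\textbf{A mode can be singled out by knockouts or by other modes.}
Fix a mode $x$.
A set $D$ of reactions \emph{exposes} $x$ if $x$ avoids $D$ and, for some reaction $j$, it is the only mode of $Q_D$ that uses $j$.
The corresponding face of the polytope is then a pyramid with apex $x$.

A set $T$ of other modes is \emph{flat} if some linear functional $\varphi$, called a \emph{separator} for $T$, satisfies
\begin{equation}
\varphi(x)<0,\qquad \varphi(v)\ge0\ \text{ for every mode }v\ne x,\qquad \varphi(v)=0\ \text{ for }v\in T.
\label{eq:flat}
\end{equation}
A \emph{flat cover} of $x$ is a flat set $T$ with $\supp x\subseteq\supp T$.
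This inclusion says that $x$ lies in the smallest face containing $T$.

\begin{theorem}[Few knockouts or few neighbors]
\label{thm:structure}
Let $Q$ have at most $N$ reactions and at most $N$ modes.
For an integer $q\ge1$ put
\[
h_q=(2q+1)^q,\qquad k_q(N)=100\,h_q^2\,N^{2/q}\lambda^6 .
\]
Every mode of $Q$ is exposed by at most $k_q(N)$ reactions, or has a flat cover consisting of at most $h_q$ of its neighbors.
\end{theorem}

Neither bound depends on the dimension or on the entries of $S$.
Let $k^\star(N)$ be $\lceil k_q(N)\rceil$ for $q=\lceil\sqrt{\lambda/\log_2\lambda}\,\rceil$.
Both certificates then have size at most
\[
k^\star(N)=2^{O(\sqrt{\log N\log\log N})}=N^{o(1)} .
\]

\subsection{Why Long Certificates Compress}

\textbf{Every flat cover has a partner.}
Subtracting a little of $x$ from the sum of a flat cover leaves a vector of $Q$ on which $\varphi$ is positive.
So the cover also covers some mode $b$ with $\varphi(b)>0$.
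We show that any part of the cover that accounts for $\supp b\setminus\supp x$ already covers $x$.

\textbf{A random cover accounts for its partner with few members.}
If no small set exposes $x$, a flat cover can be grown at random so that each step is unlikely to reach any given new reaction outside $\supp x$.
There are fewer than $N$ possible partners.
Provided the process is short, a union bound shows that $h_q$ of its steps account for the partner.
An induction on the number of uncovered reactions of $x$ keeps the process short.
Appendix~\ref{app:theory} gives the proof.

\subsection{Completing a List of Modes}

\textbf{Both certificates can be tested without knowing the mode.}
Algorithm~\ref{alg:complete} in Appendix~\ref{app:algorithm} tries all small knockout sets and all small sets of listed modes, using linear programs.
It needs the neighbors in a flat cover to be on the list.
Call the missing set \emph{$r$-isolable} if, for some $0\le i\le n$ and some $D_0$ with $|D_0|\le r$, the face $Q_{[i]\cup D_0}$ contains a missing mode that has no missing neighbor in that face.

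\begin{theorem}[Subexponential completion]
\label{thm:complete}
Algorithm~\ref{alg:complete} with parameter $k$ is deterministic, runs in time $(n+|V|)^{k}\poly(L)$, and outputs only missing modes.
Suppose $k\ge k^\star(N)+r$.
If the missing set is $r$-isolable, the algorithm outputs a missing mode.
Repeating it recovers all missing modes under any one of the following conditions:
\begin{enumerate}[label=\rm(\roman*),itemsep=0pt,topsep=2pt]
\item at most $r+1$ modes are missing;
\item every nonempty set of missing modes has a member with at most $r$ neighbors in that set;
\item the missing modes span a space of dimension at most $r+1$;
\item each reaction is used by at most $r+1$ missing modes.
\end{enumerate}
For $r=N^{o(1)}$ and $k=k^\star(N)+r$, the total time is $\exp(N^{o(1)})\poly(L)$.
\end{theorem}

In case (i) one may take $N=\max\{4,n,|V|+r+1\}$, which depends only on the input and $r$.
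An empty output then proves that the list is complete or lacks more than $r+1$ modes.

\section{Consequences}
\label{sec:results}

The proofs for this section are in Appendix~\ref{app:consequences}.

\textbf{Neighborly polytopes need no initial list.}
A polytope is \emph{$h$-neighborly} if every set of at most $h$ vertices is the vertex set of a face.
This rules out the second alternative in Theorem~\ref{thm:structure}.

\begin{corollary}[Enumeration for neighborly polytopes]
\label{cor:neighborly}
Fix $q\ge1$.
Given the inequalities of an $h_q$-neighborly polytope and a bound $N$ on its numbers of inequalities and vertices, all its vertices can be listed in time $\exp(O(N^{2/q}\log^7N))\poly(L)$.
\end{corollary}

\textbf{Solution-preserving reductions to polytope verification do not exist.}
The natural way to prove an enumeration problem hard is to list some trivial solutions and arrange one further solution per satisfying assignment \citep{llr1980}.
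For polytopes this cannot be done.

\begin{corollary}[Barrier to NP-hardness]
\label{cor:barrier}
Assume randomized ETH.
No polynomial-time map sends each Boolean circuit $C$ to a polytope, given by inequalities, and a list of its vertices, such that the list is complete when $C$ is unsatisfiable and lacks between $1$ and $|C|^{o(1)}$ vertices when $C$ has exactly one satisfying assignment.
\end{corollary}

\textbf{The modes that do not grow cannot be dropped.}
Suppose the draft model has only a biomass reaction, and a repair succeeds when it permits positive biomass flux.
The successful cores then correspond to the \emph{growth modes}, those using the biomass reaction.
After rescaling, they are the vertices of the possibly unbounded polyhedron $\{v\in Q:v_{\rm bio}=1\}$.
The following is a solution-preserving form of the hardness theorem of \citet{khachiyan2008}, included for contrast.

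\begin{proposition}[The last successful core is hard]
\label{prop:hard}
From a circuit $C$ one can construct in polynomial time a flux cone and a list of growth modes such that the unlisted growth modes correspond bijectively to the satisfying assignments of $C$.
Under randomized ETH, no algorithm finds an unlisted growth mode in time $\exp(L^{o(1)})$, even when there is exactly one.
\end{proposition}

Theorem~\ref{thm:complete} thus relies on archiving all modes, including those that explain no growth.
These can be far more numerous than the successful cores, and they count towards $N$.

\section{Case Study}

The following network shows the trade-off behind Theorem~\ref{thm:structure}.
Take $m,R\ge2$ and reactions $\sigma_i$ and $c_{ij}$ for $i\in[m]$ and $j\in[R]$.
Require $\sigma_i-\sum_jc_{ij}$ to have the same value $t$ for all $i$.
The cone contains
\[
x=\sum_ie_{\sigma_i},\qquad v_{ij}=e_{\sigma_i}+e_{c_{ij}},\qquad b_\rho=\sum_ie_{c_{i\rho(i)}}\quad(\rho\in[R]^m).
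\]
A vector with $t\ge0$ equals $tx+\sum c_{ij}v_{ij}$.
If $t<0$, then $\sum_jc_{ij}\ge-t$ for every $i$, and subtracting multiples of the $b_\rho$ brings $t$ to zero.
So these vectors generate the cone.
Their supports are pairwise incomparable, so up to scaling they are its $N=R^m+mR+1$ modes.

Covering $x$ takes $m$ other modes, and exposing it takes $R$ knockouts.
The price is one partner $b_\rho$ for each of the $R^m$ minimal covers.
Taking $m=h+1$ shows that, for covers of fixed size $h$, the knockout bound must be $\Omega(N^{1/(h+1)})$.
Taking $m=R$ shows that $k^\star(N)$ cannot be replaced by $o(\log N/\log\log N)$.

\section{Conclusion}

In a polytope with few vertices and facets, every vertex is determined by a few facets or a few neighbors.
This gives a subexponential way to recover the last few mechanisms that an explorer has missed, provided that its archive holds all the other modes.
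It also constrains any future proof that polytope verification is hard: under randomized ETH, a single satisfying assignment must create polynomially many missing vertices or more.

\section*{AI Use Statement}
This manuscript was written by an AI system. Its proofs have not been machine-checked.

\begin{thebibliography}{99}\small
\bibitem[Acu\~na et al.(2010)]{acuna2010} V.~Acu\~na, A.~Marchetti-Spaccamela, M.-F.~Sagot, and L.~Stougie. A note on the complexity of finding and enumerating elementary modes. \emph{BioSystems}, 99, 2010.
\bibitem[Allamigeon et al.(2026)]{allamigeon2026} X.~Allamigeon, Y.~Id-Sahra, and P.-Y.~Strub. Formally certifying the vertex set of a polyhedron faster than vertex enumeration. arXiv:2610.11913, 2026.
\bibitem[Alweiss et al.(2021)]{alwz2021} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
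\bibitem[Avis et al.(1997)]{abs1997} D.~Avis, D.~Bremner, and R.~Seidel. How good are convex hull algorithms? \emph{Computational Geometry}, 7, 1997.
\bibitem[Avis and Fukuda(1992)]{af1992} D.~Avis and K.~Fukuda. A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. \emph{Discrete \& Computational Geometry}, 8, 1992.
\bibitem[Babin(2026)]{babin2026} M.~Babin. Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534, 2026.
\bibitem[Bremner et al.(1998)]{bfm1998} D.~Bremner, K.~Fukuda, and A.~Marzetta. Primal--dual methods for vertex and facet enumeration. \emph{Discrete \& Computational Geometry}, 20, 1998.
\bibitem[Chazelle(1993)]{chazelle1993} B.~Chazelle. An optimal convex hull algorithm in any fixed dimension. \emph{Discrete \& Computational Geometry}, 10, 1993.
\bibitem[Figiel et al.(1977)]{flm1977} T.~Figiel, J.~Lindenstrauss, and V.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Mathematica}, 139, 1977.
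\bibitem[Fredman and Khachiyan(1996)]{fk1996} M.~Fredman and L.~Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{Journal of Algorithms}, 21, 1996.
\bibitem[Gong et al.(2026)]{gong2026} X.~Gong, H.~Huang, W.~Dai, J.~Wang, L.~Bai, X.~Xiao, W.~Zhao, and S.~Liang. Beyond action entropy: Quotient-space exploration for genome-scale metabolic model repair. arXiv:2610.11627, 2026.
\bibitem[Haus et al.(2008)]{haus2008} U.-U.~Haus, S.~Klamt, and T.~Stephen. Computing knock-out strategies in metabolic networks. \emph{Journal of Computational Biology}, 15, 2008.
\bibitem[Joswig and Ziegler(2004)]{jz2004} M.~Joswig and G.~M.~Ziegler. Convex hulls, oracles, and homology. \emph{Journal of Symbolic Computation}, 38, 2004.
\bibitem[Khachiyan et al.(2008)]{khachiyan2008} L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, and V.~Gurvich. Generating all vertices of a polyhedron is hard. \emph{Discrete \& Computational Geometry}, 39, 2008.
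\bibitem[Kobayashi et al.(2026)]{kkw2026} Y.~Kobayashi, K.~Kurita, and K.~Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.
\bibitem[Lawler et al.(1980)]{llr1980} E.~Lawler, J.~K.~Lenstra, and A.~Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal on Computing}, 9, 1980.
\bibitem[Lov\'asz(1975)]{lovasz1975} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics}, 13, 1975.
\bibitem[Schuster and Hilgetag(1994)]{schuster1994} S.~Schuster and C.~Hilgetag. On elementary flux modes in biochemical reaction systems at steady state. \emph{Journal of Biological Systems}, 2, 1994.
\bibitem[Tsui et al.(2026)]{tsui2026} T.~Y.~Tsui, Z.~Ye, P.~Cai, Y.~Li, Y.~Li, and Z.~Ai. Minimal witness reinforcement learning. arXiv:2610.07226, 2026.
\bibitem[Valiant and Vazirani(1986)]{vv1986} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.
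\end{thebibliography}

\appendix

\section{Algorithm Details}
\label{app:algorithm}

\begin{algorithm}[h]
\caption{Finding a missing mode}
\label{alg:complete}
\begin{algorithmic}[1]
\Require Matrix $S$, list $V$ of modes, parameter $k$
\For{each $i\in\{0,\dots,n\}$, each $D\subseteq[n]$ with $|D|\le k$, and each $j\in[n]$}
  \If{some vector of $Q_{[i]\cup D}$ uses $j$, but no member of $V$ in $Q_{[i]\cup D}$ does}
     \State \Return a mode of $Q_{[i]\cup D}$ maximizing $v_j$
  \EndIf
\EndFor
\For{each nonempty $T\subseteq V$ with $|T|\le k$}
  \State Compute a basis $\mathcal B$ of $\{z:Sz=0,\ \supp z\subseteq\supp T\}$
  \For{each $z\in\mathcal B\cup(-\mathcal B)$}
     \If{some linear $\varphi$ has $\varphi\ge0$ on $V$, $\varphi=0$ on $T$, and $\varphi(z)\le-1$}
        \State \Return a mode of $Q$ minimizing $\varphi$
     \EndIf
  \EndFor
\EndFor
\State \Return nothing
\end{algorithmic}
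\end{algorithm}

Each test and each optimization is a linear program of size $\poly(L)$, and an optimal vertex can be found in polynomial time.
This gives the running time $(n+|V|)^k\poly(L)$.
Correctness is proved in Appendix~\ref{app:consequences}.

\section{Theoretical Details}
\label{app:theory}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt,topsep=2pt]
\item Every $v\in Q$ is a nonnegative combination of modes supported inside $\supp v$.
\item If $v\in Q$, $Sz=0$ and $\supp z\subseteq\supp v$, then $v\pm\eta z\in Q$ for small $\eta>0$.
\item If $x$ is a mode, $Sz=0$ and $\supp z\subseteq\supp x$, then $z$ is a multiple of $x$. In particular, distinct modes have incomparable supports.
\end{enumerate}

\subsection{Geometry of Flat Sets}

\textbf{Notation and setup.}
Fix a mode $x$.
Let $\mathcal M$ be the set of all other modes, $A=\supp x$, and $F=[n]\setminus A$.
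For $T\subseteq\mathcal M$ write $A_T=A\setminus\supp T$.
We say that $T$ avoids $D$ if all its members do.
The empty set is flat, because $x$ lies outside the closed cone generated by $\mathcal M$.
A subset of a flat set is flat, with the same separator.

\begin{lemma}[Extension]
\label{lem:extend}
Let $T$ be flat and avoid $D\subseteq F$.
If $D$ does not expose $x$, then $T$ is contained in a flat cover that avoids $D$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a separator for $T$ and let $a\in A_T$.
Since $D$ does not expose $x$, some mode in $\mathcal M$ avoids $D$ and uses $a$.
Among these choose $v$ minimizing $\theta=\varphi(v)/v_a\ge0$, and put
\[
\varphi'(z)=\varphi(z)-\theta z_a+\Gamma\sum_{f\in D}z_f .
\]
By the choice of $\theta$, this is nonnegative on the modes of $\mathcal M$ that avoid $D$.
For large $\Gamma$ it is nonnegative on the rest of $\mathcal M$ as well.
It vanishes on $T\cup\{v\}$, and $\varphi'(x)=\varphi(x)-\theta x_a<0$.
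Thus $T\cup\{v\}$ is flat, avoids $D$ and covers $a$.
Repeat until $A$ is covered.
\end{proof}

\begin{lemma}[Incomplete flat sets]
\label{lem:pyramid}
Let $T$ be flat with separator $\varphi$, and let $a\in A_T$.
Every $b\in\mathcal M$ with $\supp b\subseteq A\cup\supp T$ has $\varphi(b)=0$ and $b_a=0$.
Consequently, every member of a flat set is a neighbor of $x$.
\end{lemma}

\begin{proof}
Put $\psi(z)=\varphi(z)+\theta z_a$ with $\theta=-\varphi(x)/x_a>0$.
Then $\psi(x)=0$ and $\psi\ge0$ on $\mathcal M$, so $\psi\ge0$ on $Q$ by (F1).
Also $\psi$ vanishes at $y=x+\sum_{v\in T}v$.
By (F2), $y-\eta b\in Q$ for small $\eta>0$, so $\psi(b)\le0$.
Both terms of $\psi(b)=\varphi(b)+\theta b_a$ are nonnegative, so both vanish.

For the last claim, let $\{v\}$ be flat and let $b\in\mathcal M$ be supported in $A\cup\supp v$.
Then $b_a=0$ for every $a\in A\setminus\supp v$.
Hence $\supp b\subseteq\supp v$, and $b=v$ by (F3).
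\end{proof}

\begin{lemma}[Partner mode]
\label{lem:partner}
Every flat cover $T$ has a mode $b\in\mathcal M$ with $\supp b\subseteq\supp T$ and the following property:
each $T'\subseteq T$ with $\supp b\subseteq A\cup\supp T'$ is itself a flat cover.
\end{lemma}

\begin{proof}
Let $\varphi$ be a separator for $T$.
By (F2), $y=\sum_{v\in T}v-\eta x$ lies in $Q$ for small $\eta>0$, and $\varphi(y)>0$.
By (F1) some mode $b$ with $\supp b\subseteq\supp T$ has $\varphi(b)>0$, and so $b\ne x$.
If a set $T'$ as in the statement left some $a\in A$ uncovered, Lemma~\ref{lem:pyramid} would give $\varphi(b)=0$.
\end{proof}

\subsection{Compression of Adaptive Random Covers}

The next lemma is purely combinatorial.
It allows each random set to depend on the earlier ones, which is necessary because flatness is a joint condition.

\begin{lemma}[Adaptive compression]
\label{lem:compress}
Let $\mathcal F$ be a family of at most $N$ subsets of $[n]$ that includes the empty set, where $n\le N$.
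Let $q,M\ge1$ be integers, $K=2N^{1/q}$ and $\varepsilon=(KM)^{-2}$.
Fix $C_0\subseteq[n]$.
Let $W_1,\dots,W_M$ be random members of $\mathcal F$, put $C_t=C_0\cup W_1\cup\dots\cup W_t$, and suppose that always
\begin{equation}
\Pr[f\in W_t\mid W_1,\dots,W_{t-1}]\le\varepsilon\qquad\text{for every }f\notin C_{t-1}.
\label{eq:spread}
\end{equation}
Then, with positive probability, every $B\in\mathcal F$ with $B\subseteq C_M$ is contained in the union of $C_0$ and at most $h_q$ of the sets $W_t$.
\end{lemma}

\begin{proof}
Fix a nonempty set $Z\subseteq[n]\setminus C_0$.
Call step $t$ \emph{large for $Z$} if
\[
|(Z\cap W_t)\setminus C_{t-1}|>|Z|/(KM).
\]
By \eqref{eq:spread} and Markov's inequality, this has conditional probability at most $\varepsilon KM$ given the past.
Summing over sets of $g$ steps,
\begin{equation}
\Pr[\text{at least $g$ steps are large for }Z]\le\binom Mg(\varepsilon KM)^g\le K^{-g}.
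\label{eq:tail}
\end{equation}

Put $s_i=(2q+1)^i-1$ and $g_i=s_{i+1}-s_i=2q(s_i+1)$.
Let $\mathcal Z_i$ be the family of nonempty sets
\[
B\setminus(C_0\cup B_1\cup\dots\cup B_{s_i}),\qquad B,B_1,\dots,B_{s_i}\in\mathcal F .
\]
This family is not random and has at most $N^{s_i+1}$ members.
Since $K^{-g_i}\le N^{-2(s_i+1)}$, the probability that for some $0\le i<q$ some $Z\in\mathcal Z_i$ has at least $g_i$ large steps is, by \eqref{eq:tail}, at most $\sum_iN^{-(s_i+1)}<1$.
Consider any outcome in which this does not happen.

Let $B\in\mathcal F$ with $B\subseteq C_M$, and put $Z_0=B\setminus C_0$.
While $Z_i$ is nonempty and $i<q$, obtain $Z_{i+1}$ from $Z_i$ by removing all sets $W_t$ whose steps are large for $Z_i$.
Inductively, $Z_i$ arises from $Z_0$ by removing at most $s_i$ members of $\mathcal F$.
So $Z_i\in\mathcal Z_i$, and fewer than $g_i$ further sets are removed.

Each element of $Z_{i+1}$ is first covered at a step that is not large for $Z_i$.
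Each such step first covers at most $|Z_i|/(KM)$ elements of $Z_i$, so $|Z_{i+1}|\le|Z_i|/K$.
Since $K^q>N\ge|Z_0|$, the process reaches the empty set within $q$ rounds, having removed at most $s_q<h_q$ sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

\textbf{Notation and setup.}
Write $h=h_q$ and put
\[
\delta=\frac1{4h\lambda},\qquad M=4h\lambda^2,\qquad K=2N^{1/q},\qquad \varepsilon=(KM)^{-2},\qquad d=\lceil\lambda/\varepsilon\rceil .
\]
Then $d\le65h^2N^{2/q}\lambda^5$.
Since $\lambda\ge2$, we have $(\lambda+1)d\le k_q(N)$.
Assume that no set of at most $k_q(N)$ reactions exposes $x$.
We construct a flat cover with at most $h$ members.
By Lemma~\ref{lem:pyramid} they are neighbors of $x$.

A \emph{state} is a pair $(D,T)$ in which $D\subseteq F$ and $T$ is a flat set avoiding $D$.
An \emph{extension} of the state is a mode $v\in\mathcal M$ such that $(D,T\cup\{v\})$ is a state.
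It is \emph{heavy} if $|\supp v\cap A_T|\ge\delta|A_T|$.
For $0\le i\le\lambda$ consider two statements.
\begin{itemize}[leftmargin=3em,itemsep=2pt]
\item[$\mathsf H_i$:] Every state with $|D|\le(\lambda+1-i)d$ and $1\le|A_T|\le2^i$ has a heavy extension.
\item[$\mathsf C_i$:] For every state with $|D|\le(\lambda-i)d$ and $|A_T|\le2^i$, adding at most $h$ modes to $T$ gives a flat cover avoiding $D$.
\end{itemize}

\begin{lemma}[Heavy extensions give short completions]
\label{lem:HC}
For $0\le i\le\lambda$, $\mathsf H_i$ implies $\mathsf C_i$.
\end{lemma}

\begin{proof}
Let $(D,T_0)$ be a state as in $\mathsf C_i$.
Consider any state $(D,T)$ with $T\supseteq T_0$ and $A_T\ne\emptyset$.
Let $\mathcal E$ be its set of heavy extensions, which is nonempty by $\mathsf H_i$, and let $Y=F\setminus\supp T$.
We claim that some distribution on $\mathcal E$ uses each $f\in Y$ with probability at most $\varepsilon$.

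Otherwise the minimax theorem gives a distribution $\mu$ on $Y$ with $\mu(Y\cap\supp v)>\varepsilon$ for all $v\in\mathcal E$.
Draw $d$ reactions independently from $\mu$.
A given $v\in\mathcal E$ avoids them all with probability at most $e^{-\varepsilon d}\le e^{-\lambda}<1/N$.
So some $D'\subseteq Y$ with $|D'|\le d$ meets the support of every member of $\mathcal E$.
But $(D\cup D',T)$ is a state to which $\mathsf H_i$ applies, and its heavy extension is a member of $\mathcal E$ avoiding $D'$.
This proves the claim.

Starting from $T_0$, repeatedly add a heavy extension drawn from such a distribution, until $A$ is covered.
Each step multiplies $|A_T|$ by at most $1-\delta$, and $N(1-\delta)^M\le Ne^{-\lambda}<1$.
So the process ends within $M$ steps at a flat cover $T^*$ avoiding $D$.
Let $W_t$ be the support of the mode added at step $t$, with $W_t=\emptyset$ after the process ends.

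Apply Lemma~\ref{lem:compress} with $C_0=A\cup\supp T_0$, and with $\mathcal F$ consisting of the empty set and the supports of the at most $N-1$ modes in $\mathcal M$.
Fix a run in which its conclusion holds, and let $b$ be the partner of $T^*$ from Lemma~\ref{lem:partner}.
Since $\supp b\subseteq C_M$, some set $J$ of at most $h$ added modes has $\supp b\subseteq A\cup\supp(T_0\cup J)$.
By Lemma~\ref{lem:partner}, $T_0\cup J$ is a flat cover.
\end{proof}

\begin{lemma}[Short completions give heavy extensions at the next scale]
\label{lem:CH}
For $1\le i\le\lambda$, $\mathsf C_{i-1}$ implies $\mathsf H_i$.
\end{lemma}

\begin{proof}
Let $(D,T)$ be a state as in $\mathsf H_i$, and suppose it has no heavy extension.
By Lemma~\ref{lem:extend} there is a flat cover $T'\supseteq T$ avoiding $D$.
Every member of $T'$ is an extension of $(D,T)$.

Draw $a_1,\dots,a_{h\lambda}$ independently and uniformly from $A_T$.
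Let $T_0$ consist of the members of $T'$ that use none of them.
Then $T\subseteq T_0$, and $(D,T_0)$ is a state.
We bound the probabilities of two bad events.

First, each $a\in A_T$ is used by some member of $T'$, and that member is left out of $T_0$ with probability at most $h\lambda\delta=1/4$.
So $\mathbb E|A_{T_0}|\le|A_T|/4$, and the event $|A_{T_0}|>|A_T|/2$ has probability at most $1/2$.

Second, a fixed extension of $(D,T)$ uses $a_s$ for at least $\lambda$ indices $s$ with probability at most
\[
\binom{h\lambda}{\lambda}\delta^\lambda\le4^{-\lambda}\le N^{-2}.
\]
So the event that some extension does so has probability at most $1/N\le1/4$.

Fix a sample for which neither event occurs.
Then $|A_{T_0}|\le2^{i-1}$ and $|D|\le(\lambda-(i-1))d$.
By $\mathsf C_{i-1}$ there is a set $J$ of at most $h$ modes such that $T_0\cup J$ is a flat cover avoiding $D$.
Subsets of flat sets are flat, so each member of $J$ is an extension of the original state $(D,T)$.
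Together they therefore use $a_s$ for at most $h(\lambda-1)$ indices $s$.
But $T_0$ uses no $a_s$, so $J$ must do so for all $h\lambda$ indices.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Statement $\mathsf H_0$ follows from Lemma~\ref{lem:extend}, since an extension using the single reaction of $A_T$ is heavy.
Lemmas~\ref{lem:HC} and~\ref{lem:CH} give
\[
\mathsf H_0\Rightarrow\mathsf C_0\Rightarrow\mathsf H_1\Rightarrow\dots\Rightarrow\mathsf H_\lambda\Rightarrow\mathsf C_\lambda .
\]
Since $|A|\le N\le2^\lambda$, statement $\mathsf C_\lambda$ applies to the state $(\emptyset,\emptyset)$ and gives the required flat cover.
\end{proof}

\subsection{Completion and Its Consequences}
\label{app:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Every output is missing.}
A mode returned by the first loop lies in $Q_{[i]\cup D}$ and uses $j$, which no listed mode does.
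In the second loop, $\sum_{v\in T}v+\eta z$ lies in $Q$ by (F2) and has negative $\varphi$-value.
By (F1) the returned mode has $\varphi<0$, so it is not in $V$.

\emph{Isolable sets are detected.}
Let $x$ be a missing mode of $Q'=Q_{[i]\cup D_0}$ with no missing neighbor in $Q'$, where $|D_0|\le r$.
Apply Theorem~\ref{thm:structure} to $x$ in $Q'$.
If a set $D$ with $|D|\le k^\star(N)$ exposes $x$ in $Q'$, the test in the first loop succeeds at $i$ and $D_0\cup D$.

Otherwise $x$ has a flat cover $T$ in $Q'$ consisting of at most $k^\star(N)$ neighbors, and these are listed.
Add a large multiple of $\sum_{f\in[i]\cup D_0}z_f$ to its separator.
The resulting $\varphi$ is nonnegative on $V$, zero on $T$, and negative at $x$.
Since $x$ lies in the span of $\mathcal B$, the functional $\varphi$ is negative at some $z\in\mathcal B\cup(-\mathcal B)$.
After scaling, it passes the test in the second loop.

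\emph{The four conditions.}
Each condition is inherited by subsets of the missing set.
It therefore suffices to show that each makes a nonempty missing set $r$-isolable.

Condition (i) implies (ii).
Under (ii), take a missing mode $x$ with at most $r$ missing neighbors.
For each of them, (F3) gives a reaction that it uses and $x$ does not.
Let $D_0$ consist of these reactions.

Under (iii), let $\Lambda$ be the span of the missing modes, and let $x$ be any of them.
By (F3), the coordinates outside $\supp x$ have common kernel $\R x$ on $\Lambda$.
At most $\dim\Lambda-1\le r$ of them have the same common kernel.
Knocking these out leaves $x$ as the only missing mode.

Under (iv), let $i$ be maximal such that $Q_{[i]}$ contains a missing mode.
Then $i<n$, and all missing modes of $Q_{[i]}$ use reaction $i+1$.
So there are at most $r+1$ of them, and the argument for (i) applies inside $Q_{[i]}$.

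At most $N$ repetitions are needed, and every mode has bit length polynomial in that of $S$.
This gives the total time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neighborly}]
The smallest face containing at most $h_q$ vertices contains no other vertex.
So no mode has a flat cover of that size, and by Theorem~\ref{thm:structure} every mode is exposed by at most $k_q(N)$ reactions.
For each $D$ with $|D|\le k_q(N)$ and each $j$, record a mode of $Q_D$ maximizing $v_j$, if $Q_D$ has one.
Every mode is recorded, and the number of linear programs is $N^{O(k_q(N))}$.
\end{proof}

We use the theorem of \citet{vv1986} in the following form.
A randomized polynomial-time map sends unsatisfiable circuits to unsatisfiable circuits, and sends a satisfiable circuit, with inverse polynomial probability, to a circuit with exactly one satisfying assignment.
Suppose that for every $\gamma>0$ one can distinguish circuits $C$ with one satisfying assignment from those with none in time $\exp(O(|C|^\gamma))$.
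Then SAT has randomized algorithms with the same kind of bound, and randomized ETH fails.

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Suppose such a map exists, and fix $\gamma>0$.
Run Algorithm~\ref{alg:complete} on its output with $k=\lceil|C|^{\gamma/2}\rceil$, which takes time $\exp(O(|C|^\gamma))$.
If $C$ is unsatisfiable, nothing is returned.
If $C$ has one satisfying assignment, we may take $N=|C|^{O(1)}$ and $r=|C|^{o(1)}$.
For large $C$ we have $k\ge k^\star(N)+r$, so a vertex is returned by Theorem~\ref{thm:complete}(i).
This contradicts randomized ETH.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Write $C$ with NAND gates.
For a gate with inputs $a,b$ and output $c$, introduce a variable $s$ and the equation $a+b+2c-s=2$.
Over $\{0,1\}$ this forces $c=\mathrm{NAND}(a,b)$ and determines $s$.
Set the output of the circuit equal to $1$.
We obtain an integer system $B\xi=\beta$ in $m$ variables, with entries of $B$ at most $2$ in absolute value, whose $0/1$ solutions correspond bijectively to the satisfying assignments.

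Take reactions $y_i,z_i,p_i,\bar p_i$ for $i\in[m]$, together with $t$ and $\mathrm{bio}$, subject to
\[
p_i+\bar p_i=t,\qquad y_i-z_i=p_i-\bar p_i,\qquad Bp=t\beta,\qquad \mathrm{bio}=\sum_i(y_i+z_i)-(m-1)t .
\]
The cone contains two kinds of vectors with positive biomass flux.
For $i\in[m]$, let $w_i$ have $y_i=z_i=1$, $\mathrm{bio}=2$, and all other entries zero.
For a $0/1$ solution $\xi$, let $w_\xi$ have $t=\mathrm{bio}=1$, $p=y=\xi$, and $\bar p=z=\mathbf 1-\xi$.
The supports of all these vectors are pairwise incomparable.

We claim that the support of every $v\in Q$ with $\mathrm{bio}>0$ contains one of these supports.
If $y_i,z_i>0$ for some $i$, it contains $\supp w_i$.
Otherwise $y_i+z_i=|p_i-\bar p_i|=t-2\min(p_i,\bar p_i)$ for all $i$, so
\[
0<\mathrm{bio}=t-2\sum_i\min(p_i,\bar p_i).
\]
Hence $t>0$, and $p/t$ is at $\ell_1$-distance less than $1/2$ from some $\xi\in\{0,1\}^m$.
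Each entry of the integer vector $B\xi-\beta$ then has absolute value less than $1$, so $\xi$ is a solution.
If $\xi_i=1$, then $p_i>\bar p_i$, so $p_i,y_i>0$.
If $\xi_i=0$, then likewise $\bar p_i,z_i>0$.
Thus $\supp v\supseteq\supp w_\xi$.

By the claim and (F3), every growth mode is a multiple of some $w_i$ or $w_\xi$.
Conversely, by (F1) the support of each of these vectors contains that of a growth mode, and by incomparability the vector is a multiple of that mode.
Listing the normalized $w_i$ proves the first assertion.
For the second, run the supposed algorithm for its time bound and check whether it has returned some normalized $w_\xi$.
This distinguishes one satisfying assignment from none in time $\exp(|C|^{o(1)})$.
\end{proof}

\section{Limitations and Future Work}
\label{app:limits}

\textbf{Limitations.}
Theorem~\ref{thm:structure} holds for every polytope, but Theorem~\ref{thm:complete} needs a condition on the missing set.
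The modes in a large, densely connected missing set could supply one another's flat covers, and we do not prove that any of them has a certificate in terms of the list.
We therefore obtain neither a subexponential algorithm for general polytope verification nor a proof that it is not coNP-hard.
The bounds are asymptotic and too large for direct use at genome scale.
The connection to repair concerns additions for a positive phenotype, not deletions.

\textbf{Future work.}
The main question is whether the condition on the missing set can be removed.
A second is the true size of the certificates, which lies between $\Omega(\log N/\log\log N)$ and $2^{O(\sqrt{\log N\log\log N})}$.
The only superpolylogarithmic loss in our proof is in Lemma~\ref{lem:compress}.
Polylogarithmic certificates would make Algorithm~\ref{alg:complete} quasi-polynomial for polylogarithmic $r$.

\end{document}
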